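# A computational limit for super-resolution via superset selection and pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a $k$-sparse real vector $\Gamma$-resolvable if its $m$ consecutive Fourier measurements determine it among $k$-sparse vectors on the grid, to relative accuracy $10^{-3}$, under perturbations of $\Gamma$ times the noise level. On a grid of size $n=O(k)$ with $m>2k$, the selection step of the superset method of Demanet, Needell and Nguyen recovers every such vector, with high probability, for some $\Gamma=e^{O(k)}$. We prove that, unless NP = RP, no polynomial-time estimator does so for $\Gamma=\exp(k^{1-\varepsilon})$, even to relative error $1/2$. The lower bound is asymptotic and worst-case over signals. It holds with complex Gaussian noise, a super-resolution factor close to 6, arbitrarily large constant $m/k$, and a superset of size $(1+\varepsilon)k$ supplied in advance.

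## I. Introduction

Let $x_0\in\mathbb R^n$ have at most $k$ nonzero entries, and suppose that we observe
$$y=Ax_0+e,\qquad A_{jt}=\omega^{jt},\quad \omega=e^{2\pi \mathrm i/n},\quad 0\le j<m,\quad t\in\mathbb Z_n. \tag{1}$$
The real and imaginary parts of $e$ are independent $N(0,\sigma^2I_m)$ vectors. The ratio $n/m$ is the super-resolution factor.

The superset method [1] keeps the atoms that lie close to the range of a Hankel matrix of the data, then discards atoms one by one. It is exact when $e=0$ and $m>2k$. Its noisy guarantee involves a singular value that can be exponentially small. Ill-posedness accounts for some of this loss, and we ask how much of it is the price of running in polynomial time.

To separate the two effects, call $x_0$ **$\Gamma$-resolvable** if every $k$-sparse $x\in\mathbb R^n$ satisfies
$$\|A(x-x_0)\|\le\Gamma\sigma\quad\Longrightarrow\quad\|x-x_0\|\le10^{-3}\|x_0\|. \tag{2}$$
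The tolerance is the one used in the experiments of [1]. Since $\|e\|\le2\sigma\sqrt m$ with high probability, exhaustive least squares succeeds for $\Gamma=4\sqrt m$.

Minimax bounds for super-resolution appear in [2], [3], [4], and sharp or nearly sharp guarantees for subspace methods in [5], [6], [7]. These results are uniform over classes defined by sparsity or separation. They leave open whether an efficient method can recover each signal that its own data determine.

Sparse regression is known to be hard for matrices built from a hard problem [8], [9], [10], [11]. The closest work for Vandermonde matrices concerns Reed–Solomon decoding [12], [13], [14]. There the field is finite, the nodes are chosen by the reduction, and $k$ is close to $m$. In (1) the matrix is fixed, and for $m>2k$ the exact problem is easy. We know of no earlier hardness result in this regime.

We show that, for $n=O(k)$,

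- superset selection succeeds with $\Gamma=e^{O(k)}$ when $m>2k$; and
- unless NP = RP, no polynomial-time method succeeds with $\Gamma=\exp(k^{1-\varepsilon})$, even when only the pruning is left to do.

The lower bound uses translation invariance, as the method itself does: we repeat a hard noiseless instance periodically under a taper. Several ingredients are borrowed. Data that prescribe the sum of the nodes come from [12], [13]. Vanishing sums of roots of unity are described in [15] and applied to binary Fourier inversion in [16]. Lemma 11 is a local form of Szegő's theorem on finitely valued sequences [17], proved with Pólya's determinant method [18]. We also use Ingham's cutoff [19] and the reduction to unique solutions of [20].

## II. Noisy superset selection

We first record an interpolation bound.

**Lemma 1.** *The Lagrange polynomials of $s$ distinct $n$-th roots of unity have coefficient $\ell_1$ norm at most $n^{s-1}/(s-1)!$. Hence a polynomial of degree below $s$ and coefficient $\ell_2$ norm at least 1 has modulus at least $n^{-s}$ at all but $s-1$ of the $n$-th roots of unity.*

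*Proof.* The numerator has norm at most $2^{s-1}$. Since $|\omega^t-1|\ge4|t|/n$ for $|t|\le n/2$, the denominator is at least $(4/n)^{s-1}\lfloor\frac{s-1}2\rfloor!\lceil\frac{s-1}2\rceil!\ge(2/n)^{s-1}(s-1)!$. The second claim follows by interpolating at any $s$ roots. ∎

Let $Y=(y_{i+j})$ be the $(k+1)\times(m-k)$ Hankel matrix. Let $q$ be a unit vector minimizing $\|Y^{\mathsf T}q\|$, read as a polynomial. Then $|q(\omega^t)|/\sqrt{k+1}$ is the sine of the angle tested in [1], with $Y$ truncated to rank $k$. Select the set $\Omega$ of the $k$ smallest angles, and let $\hat x$ be the real least-squares solution on $\Omega$.

**Proposition 2.** *If $m>2k$, then*
$$\|A(\hat x-x_0)\|\le2\sqrt m\,(k+1)^{5/2}(3n/k)^{2k}\|e\|.$$
*Thus, with high probability, $\hat x$ has relative error at most $10^{-3}$ whenever (2) holds with $\Gamma=4m(k+1)^{5/2}(3n/k)^{2k}$.*

*Proof.* Put $C_k=(3n/k)^k\ge n^k/k!$, and let $Y_0$ be the noiseless Hankel matrix. Comparing $q$ with a polynomial that vanishes on the true nodes gives $\|Y_0^{\mathsf T}q\|\le2\sqrt{k+1}\|e\|$. The entries of $Y_0^{\mathsf T}q$ are $\sum_tx_{0,t}q(\omega^t)\omega^{jt}$, so Lemma 1 gives $|x_{0,t}q(\omega^t)|\le2\sqrt{k+1}\,C_k\|e\|$.

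For $t\notin\Omega$, interpolating $q$ on $\Omega\cup\{t\}$ gives $1\le(k+1)C_k|q(\omega^t)|$. Each entry of $x_0$ outside $\Omega$ is therefore at most $2(k+1)^{3/2}C_k^2\|e\|$. Now compare the residual of $\hat x$ with that of $x_0$ restricted to $\Omega$. ∎

Our main result says that this exponential loss is nearly unavoidable. Estimators may be randomized, run in time polynomial in $n$, and read polynomially many bits of the data.

**Theorem 3.** *Fix $0<\varepsilon<1$, an integer $K\ge3$, and a positive integer $R$ not divisible by 3. Consider (1) with*
$$|m/k-K|\le\varepsilon,\qquad|n/m-6R|\le\varepsilon.$$
*Suppose that a polynomial-time estimator receives $n,k,\sigma,y$ and a set $\Omega\supset\operatorname{supp}x_0$ with $|\Omega|\le(1+\varepsilon)k$. If it achieves $\|\hat x-x_0\|\le\frac12\|x_0\|$ with probability at least $2/3$ whenever $x_0$ is $\exp(k^{1-\varepsilon})$-resolvable, then NP = RP.*

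The output $\hat x$ need not be sparse. The same instances limit pruning as an optimization procedure.

**Corollary 4.** *In the same parameter range, unless NP = RP, no polynomial-time algorithm given $y,k,\Omega$ always finds a real vector with at most $k+k^{1-\varepsilon}$ nonzero entries whose residual is within a factor $\exp(k^{1-\varepsilon})$ of the best real $k$-sparse residual on $\Omega$.*

From now on, constants may depend on $\varepsilon,K,R$, and asymptotic notation refers to growing input size.

## III. Noiseless instances

We encode a circuit in one Fourier coefficient of a subset of $\mathbb Z_P$. Write $\zeta=e^{2\pi\mathrm i/P}$. Given a $P$-periodic sequence $g$, call $z\in\{0,1\}^{\mathbb Z}$ **admissible** if $z-g$ is a finite sum of complex sequences with periods less than $P$.

**Lemma 5.** *From a Boolean circuit and one of its inputs $v$, one can compute in polynomial time an odd integer $P$, an even $P$-periodic integer sequence $g=O(1)$, an integer $\lambda$, and a set $\Omega_0\subset\mathbb Z_P$. If the circuit has exactly one satisfying assignment, there is a set $T_0=-T_0\subset\Omega_0\setminus\{0\}$ such that:*

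*(a) $\sum_{t\in T_0}\zeta^t=\gamma$, where $\gamma=\sum_{t\in\mathbb Z_P}g_t\zeta^t$.*

*(b) Every admissible sequence equals 1 on $T_0+P\mathbb Z$.*

*(c) Both $|T_0|$ and $|\Omega_0|$ are $(1+o(1))P/(3R)$. The numbers $P$ and $|\Omega_0|-|T_0|$ do not depend on $v$.*

*(d) $T_0$ contains $2,\dots,\lambda$, and it contains 1 exactly when $v$ is true.*

*(e) The products $\Pi_t=\prod_{s\in T_0\setminus\{t\}}|\zeta^t-\zeta^s|$ satisfy $\Pi_t\ge P\,\Pi_2$ for $\lambda<|t|<P/2$.*

*Proof. Disc constraints.* Let $\varpi=e^{2\pi\mathrm i/3}$, and let $G$ be a matrix over the triangular lattice $\mathbb Z[\varpi]$. A *solution* assigns lattice values $a_i$ to rows and $a'_j$ to columns so that every
$$Z_{ij}=G_{ij}+a_i-a'_j$$
has modulus at most 1.

Begin with two anchor rows and three anchor columns, with entries $(-1)^{i+j}$. Each entry lies in a $2\times2$ block with alternating sum $\pm4$, which forces $Z=G$ there. All anchor values therefore agree, and we normalize them to 0.

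Entries against the anchors confine a new row to the intersection of any three unit discs with lattice centers, and a new column to any two. A row can thus have as its domain the triangle $\Delta=\{0,1,1+\varpi\}$, by taking the vertices as centers. A row or column can have as its domain an edge of $\Delta$, by taking the apexes of the two adjacent triangles, or $\{0\}$, by taking $\pm1$.

Between such a row and column, the entry 0 imposes nothing. If $\Delta=\{\beta,\beta',\beta''\}$ and the column has domain $\{\beta,\beta'\}$, the entry $\beta-\beta''$ excludes only the pair $(\beta,\beta')$. It is a *link*
$$a_i=\beta\ \Longrightarrow\ a'_j=\beta.$$

*The circuit.* Number the vertices of $\Delta$. Represent each Boolean variable by a cycle that alternates between rows and columns, starting with a row. Its members encode (true, false) by
$$(1,2),\ (1,3),\ (2,3),\ (2,1),\ (3,1),\ (3,2),$$
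with each encoding repeated a large odd number of times. Every row shares its true value with the next column, and every column shares its false value with the next row. Links at the shared values form a cycle of implications. All members then have the same truth value, and we have many row and column copies in every encoding.

An implication between literals is now a single link. A clause of three literals is a row with domain $\Delta$ and three links. The value of that row is unique when exactly one literal is true.

For a gate $o=x\wedge y$ on literals, introduce a variable $o'$ and impose
$$o\Rightarrow x,\quad o\Rightarrow y,\quad o'\Rightarrow x,\quad o'\Rightarrow\bar y,\quad \bar x\vee o\vee o'.$$
These determine $o$ and $o'$, and the last clause has exactly one true literal. Impose $\bar o\Rightarrow o$ at the output. Normalized solutions now correspond bijectively to satisfying assignments.

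*Symmetry and padding.* Add a mirror of every row and column, with conjugate entries. Join the anchors to the mirrored anchors by the same entries $(-1)^{i+j}$. Choose the other entries between the two halves to be bounded, conjugate-symmetric and nonrestrictive. This is possible because every unit edge is a translate of a side of any unit triangle.

Call the rows and columns so far *active*, and let $I$ be their total number. Choose distinct primes $p_1,p_2\in[I^3,4I^3]$, and set $P=3p_1p_2$ and $\lambda=\lfloor I^3/4\rfloor$. Index rows by $\mathbb Z_{p_1}$ and columns by $\mathbb Z_{p_2}$, with mirrors at opposite indices. At row 1, place a copy of $v$ with encoding $(1+\varpi,0)$. Place all other active pairs outside $[-\lambda,\lambda]$.

The remaining rows and columns are *padding*. Confine them to $\{0\}$ by fixed real entries against the anchors and their mirrors. Give them entry 0 against the other active lines.

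Identify $\mathbb Z_P$ with $\mathbb Z_{p_1}\times\mathbb Z_{p_2}\times\mathbb Z_3$, so that each cell $(i,j)$ contains three points. Let $B_0$ consist of the multiples of 3 whose least absolute residue modulo $p_1p_2$ is divisible by $R$. Put $B=(B_0\cup[-\lambda,\lambda])\setminus\{0\}$. This set is symmetric and has at most two points in each cell. Where two padding lines meet, set $G_{ij}=\sum_l1_B(i,j,l)\varpi^l$. Finally choose bounded even integers $g_{ijl}$, in the sense $g_{-t}=g_t$, with $\sum_lg_{ijl}\varpi^l=G_{ij}$.

*The support.* The unique solution satisfies $Z_{-i,-j}=\overline{Z_{ij}}$. Each $Z_{ij}$ equals $\sum_lz_{ijl}\varpi^l$ for a unique binary pattern other than 111. Let $T_0$ be the support of these patterns, and let $\Omega_0$ consist of $B$ and all points on active lines. Active lines cover a fraction $O(I^{-2})$ of $\mathbb Z_P$, and their number of unoccupied points does not depend on their placement. This gives (c), and (d) holds by construction.

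Expand $a_i$ and $a'_j$ in powers of $\varpi$. The array $1_{T_0}-g$ is then a sum of three arrays, each independent of one coordinate. Each has zero sum against $\zeta^t$, which proves (a).

For (b), fix an admissible $z$ and $t\in T_0+P\mathbb Z$. Let $Q$ be a common multiple of $P$ and the periods of the summands. Split $\mathbb Z_Q$ into its $p_1$-, $p_2$- and 3-primary factors and a remaining factor. In each primary factor choose representatives modulo the prime, including the coordinate of $t$. Freeze the last coordinate at that of $t$.

This gives a $p_1\times p_2\times3$ array through $t$. A period below $P$ is coprime to one of the three primes, so each summand is independent of one array coordinate. Summing against $\varpi^l$ yields
$$\sum_lz_{ijl}\varpi^l=G_{ij}+a_i-a'_j$$
for complex numbers $a_i,a'_j$, which are lattice points after a common translation. The left side has modulus at most 1, so this is the unique solution. The cell of $t$ has $Z_{ij}\ne0$, which determines its pattern. Hence $z_t=1$.

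For (e), note that $B_0$ is a residue class modulo $3R$ on each of three arcs. Along an active line, the pattern of $T_0$ is constant outside $O(I)$ cells. Consequently
$$1_{T_0}-\left(1-\tfrac1{3R}\right)1_{[-\lambda,\lambda]}$$
is a bounded constant plus a sequence whose sums over intervals are $O(I^2)$. Partial summation and the identity $\prod_{s\ne t}|\zeta^t-\zeta^s|=P$ give
$$\log\Pi_t=\left(1-\tfrac1{3R}\right)\log\prod_{|s|\le\lambda,\ s\ne t}|\zeta^t-\zeta^s|+O(I^2\log P).$$
The product is at least $(4/P)^{2\lambda+1}(2\lambda+1)!$ for $|t|>\lambda$. It is at most $(2\pi/P)^{2\lambda}(\lambda+2)!(\lambda-2)!$ for $t=2$. The ratio is at least $(4/\pi)^{2\lambda}P^{-O(1)}$, and $I^2\log P=o(\lambda)$. ∎

Write $|T_0|=2\ell$ and $\vartheta_t=2\pi t/P$. The unknown set $T_0$ carries two signals whose low frequencies depend only on $\ell$ and $\gamma$. They imitate the periodic measures
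$$b^*_t=\tfrac2P\left(\sin\ell\vartheta_t+\gamma\sin(\ell+1)\vartheta_t\right)\quad(t\in\mathbb Z),\qquad c^*=1_{P\mathbb Z+1/2}-1_{P\mathbb Z-1/2}.$$

**Lemma 6.** *There are real, odd, $P$-periodic sequences $b,c$, supported on $T_0$ and bounded by $2e^P$, such that over one period*
$$\sum_t(b-b^*)_t\zeta^{jt}=0\quad(|j|\le\ell+1),\qquad\sum_t(c-c^*)_t\zeta^{jt}=0\quad(|j|\le\ell).$$
*Moreover $|b_t|=1/\Pi_t$ on $T_0$ and $\max|b_t|\ge1/P$. Reading $v$ as 0 or 1, we have $(-1)^{t+v}b_t\ge0$ for $1\le t\le\lambda$.*

*Proof.* Let $T_+=T_0\cap(0,P/2)$ and $X_t=2\cos\vartheta_t$. For $t\in T_+$ put
$$b_t=\Big(2\sin\vartheta_t\prod_{s\in T_+\setminus\{t\}}(X_t-X_s)\Big)^{-1}.$$
The function $\sin j\vartheta/\sin\vartheta$ is a monic polynomial of degree $j-1$ in $2\cos\vartheta$, with no term of degree $j-2$. The sum $\sum_{T_0}b_t\sin j\vartheta_t$ is its divided difference at the $X_t$. This equals 0 for $j<\ell$, 1 for $j=\ell$, and $\sum_{T_+}X_t=\gamma$ for $j=\ell+1$, as for $b^*$. The magnitudes and signs can be read from the formula and Lemma 5(d).

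For $c$, solve the nonsingular system $\sum_{T_+}c_t\sin j\vartheta_t=\sin(\pi j/P)$, $1\le j\le\ell$. Lemma 1 bounds both sequences. ∎

## IV. Noisy instances

The periodic instance has too many spikes per measurement. We reduce their number by tapering it and treating the tail as noise.

Fix an integer $C_0\ge1300/\varepsilon$ and set
$$n=2KP^{C_0},\quad N=n/P,\quad\delta=P^{-100},\quad\theta=P^{-202},\quad E=\theta^3n,\quad J=\lceil\sqrt n\rceil.$$
Then $E\ge n^{1-\varepsilon/2}$ and $J\log n=o(E)$. Also set
$$\alpha=\tfrac1{2K},\qquad k=2\ell\alpha N,\qquad M=(\ell+1)N-2\theta n,\qquad m=M+1.$$
Thus $m/k\to K$ and $n/m\to6R$.

For a measure $\nu$ on $\mathbb R/n\mathbb Z$, write $\hat\nu(j)=\sum_t\nu_t\omega^{jt}$ and $\|\nu\|_M^2=\sum_{|j|\le M}|\hat\nu(j)|^2$. The taper
$$w(s)=\frac{1+\cos(2\pi s/n)}{1+\cos\pi\alpha}$$
is at least 1 on the window $\mathcal W=[-\alpha n/2,\alpha n/2)$ and lies in $[0,1]$ elsewhere. Put $w_0=w(0)>1$.

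Draw independent real trigonometric polynomials $\xi$ and $\eta$, with frequencies in $[-J,J]$ and $\pm[N/2,N/2+J)$ respectively. Both are standard Gaussian for the $\ell_2$ norm of their coefficients. Define
$$\nu^*=(w^N+w^{\delta n}\eta)\,b^*+w^{\theta n}\xi\,c^*,\qquad y^*=(\widehat{\nu^*}(j))_{0\le j<m},$$
$$x_0=1_{\mathcal W}\left[(w^N+w^{\delta n}\eta)\,b+w^{\theta n}\xi\,c\right].$$
The term $w^Nb$ dominates $x_0$. The term with $\xi$ will force any competing support to spread evenly over the window. The term with $\eta$ will force it to solve the circuit locally.

The vector $x_0$ is $k$-sparse, and $y^*$ can be computed from $\ell$ and $\gamma$. The multipliers of $b$ and $c$ have degrees at most $N$ and below $2\theta n$, respectively. By Lemma 6, the bracket defining $x_0$ has exactly the measurements $y^*$. Its entries outside $\mathcal W$ are at most $e^Pn^{O(1)}$ with probability $1-o(1)$, and then
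$$\|y^*-Ax_0\|\le e^{2P}. \tag{3}$$

The following proposition is proved in Section V.

**Proposition 7.** *Suppose the circuit has exactly one satisfying assignment. With probability $1-o(1)$, every $x\in\mathbb R^n$ with $|\operatorname{supp}x|\le k+E$ and $\|A(x-x_0)\|\le e^E$ satisfies $\|x-x_0\|\le e^{-E}\|x_0\|$.*

*Proof of Theorem 3 and Corollary 4.* By [20], NP = RP follows if one can find the satisfying assignment of every uniquely satisfiable circuit in randomized polynomial time. Fix such a circuit and an input $v$, and suppose first that $\ell$ is known.

Give the estimator $\sigma=16^P$, the set $\Omega=\mathcal W\cap(\Omega_0+P\mathbb Z)$, and the data $y^*+e$. Lemma 5(c) gives $|\Omega|=(1+o(1))k$. By (3), the law of the data is within $o(1)$ in total variation of that of $Ax_0+e$. This remains true if $y^*$ is computed with error at most 1, so polynomial precision suffices. By Proposition 7, $x_0$ is $\exp(k^{1-\varepsilon})$-resolvable. The estimator therefore succeeds with probability at least $2/3-o(1)$.

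Define a $P$-periodic sequence by $\varsigma_t=(-1)^t\operatorname{sign}t$ for $|t|\le\lambda$, and by 0 at the other residues. Inside $\mathcal W$, the factor $w^N$ changes by a bounded ratio over one period. Lemmas 5(e) and 6 then show that the entrywise product $(-1)^v\varsigma x_0$ is within $o(\|x_0\|)$ of a nonnegative vector $x_+$ of norm $(1+o(1))\|x_0\|$.

If the positive and negative parts of a real vector $f$ satisfy $\|f^-\|\ge\|f^+\|$, then
$$\|f-x_+\|^2\ge(\|x_+\|-\|f^+\|)^2+\|f^-\|^2\ge\tfrac12\|x_+\|^2.$$
Since $1/2<1/\sqrt2$, comparing the two parts of $\varsigma\hat x$ reveals $v$.

Repeat with a majority vote for each input. To remove the assumption on $\ell$, try all values of $|\Omega_0|-|T_0|$, which is common to all inputs, and test each resulting assignment on the circuit. This proves Theorem 3.

An algorithm as in Corollary 4 returns $x$ with $\|A(x-x_0)\|=O(\exp(k^{1-\varepsilon})\sigma\sqrt m)\le e^E$, with high probability. By Proposition 7 it can serve as the estimator. ∎

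## V. Noisy support identification

Let $x$ be as in Proposition 7, and let $T$ be its support. We assume no periodicity of $T$ and no bound on the amplitudes. The first step shows that $T$ fits the two auxiliary signals separately.

**Lemma 8.** *With probability $1-o(1)$, for every such $T$ there are a real $x'$ and a complex $x''$ supported on $T$ with*
$$\|x'-w^{\theta n}\xi'c^*\|_M\le e^{2E},\qquad\|x''-w^{\delta n}\eta'b^*\|_M\le e^{2E}.$$
*Here $\xi'$ is real with frequencies in $[-J,J]$, $\eta'$ has frequencies in $[N/2,N/2+J)$, and both have unit coefficient norm.*

*Proof.* Fix any $T\subset\mathbb Z_n$. Project $(\widehat{\nu^*}(j))_{|j|\le M}$ orthogonally to the atoms of $T$. The result is an affine function of $(\xi,\eta)$, with values in the real space of conjugate-symmetric vectors. Let $s_J$ be the $J$-th largest singular value of its linear part.

If $s_J>0$, the coordinates along the first $J$ singular directions are independent Gaussians with standard deviation at least $s_J$. The norm is therefore below $e^{-J}s_J$ with probability at most $e^{-J^2}\le e^{-n}$. A union bound excludes this for all $2^n$ sets.

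For our $T$ the norm is at most $3e^E$ by (3), so $s_J\le e^{2E}$. By the min-max principle, every subspace of dimension at least $J$ contains a unit vector whose image under the linear part has norm at most $s_J$. The same holds after complexification. Apply this to the two subspaces in the statement. ∎

We will use two elementary bounds. For $|u|\le1$, $0<\rho<1$, and any set of distinct points $s\ne t$ in $\frac12\mathbb Z/n\mathbb Z$,
$$\rho|1-u|\le|1-\rho u|,\qquad\prod_s\frac{|1-\rho\omega^{s-t}|}{|1-\omega^{s-t}|}\le e^{O((1-\rho)n\log n)}. \tag{4}$$
The second follows from $\sum_s|1-\omega^{s-t}|^{-1}=O(n\log n)$.

The spikes of $c^*$ lie off the grid. Imitating them uses almost the whole budget of atoms, which leaves too few to form large clusters. Put $\kappa=2\ell/P$.

**Lemma 9.** *For every $j\ge1$,*
$$\sum_{t\in T}\omega^{jt}=\kappa\int_{\mathcal W}\omega^{js}\,ds+O(j\theta n).$$

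*Proof.* Let $\mathcal G=\mathcal W\cap\operatorname{supp}c^*$ and $\nu=e^{-3E}(x'-1_{\mathcal W}w^{\theta n}\xi'c^*)$. Then $\sum_{|j|\le M}|\hat\nu(j)|<1$. Perturb any zero weights slightly, so that $\nu$ has exactly
$$Q=|T|+|\mathcal G|\le2\alpha M+O(\theta n)$$
atoms. Consider
$$F(z)=\sum_t\nu_t\frac{1+\omega^tz}{1-\omega^tz}=\hat\nu(0)+2\sum_{j\ge1}\hat\nu(j)z^j.$$
It is purely imaginary on the unit circle, and $F(\infty)=-F(0)$. Its Taylor polynomial $F_0$ of degree $M$ is bounded by 1 in the disc.

The function $4-F^2$ has $2Q$ zeros, symmetric about the circle, with none on the circle or at $0,\infty$. Let $z_1,\dots,z_Q$ be those inside. For a suitable constant $C>0$ we have $|4-F^2|=|\mathcal B||\Theta|^2$, where
$$\mathcal B(z)=\prod_i\frac{z-z_i}{1-\bar z_iz},\qquad\Theta(z)=C\,\frac{\prod_i(1-\bar z_iz)}{\prod_{t\in T\cup\mathcal G}(1-\omega^tz)}.$$
On the circle $|\Theta|^2=4+|F|^2$. The maximum principle for $1/\Theta$ shows that $h=\log|\Theta|$ is a positive harmonic function in the disc. Schwarz's lemma for $(F-F_0)/\Theta$ gives $|F|\le1+2|z|^M|\Theta|$. Hence $|\mathcal B|\le6e^{-2h}+8|z|^{2M}$.

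Set $\tau=1/(\theta n)$, $\rho=e^{-\tau}$ and $\phi(s)=-\tau^{-1}\log|\mathcal B(\rho\omega^{-s})|\ge0$. We have shown that
$$\phi(s)\ge2\min\{h(\rho\omega^{-s})/\tau,\ M\}-3\theta n. \tag{5}$$
Write $|z_i|=e^{-\tau_i}$, and let brackets denote the mean over $s$. Jensen's formula gives
$$\langle\phi\rangle=\sum_i\min(1,\tau_i/\tau)\le Q. \tag{6}$$

At $z=\omega^{-t}$ the function $(1-\omega^tz)\Theta(z)$ has modulus $2|\nu_t|$. Thus (4) gives
$$h(\rho\omega^{-t})\ge\log|\nu_t|-O(\theta^{-1}\log n).$$
Take $t\in\mathcal G$ at distance at least $\theta n$ from the ends of $\mathcal W$. With at most $2J$ exceptions, Lemma 1 gives $|\xi'(t)|\ge e^{-E}$, and then $\log|\nu_t|\ge c_1\theta^2n$ for a constant $c_1>0$. By Harnack's inequality, $h(\rho\omega^{-s})\ge M\tau$ whenever $s$ is within $P$ of such a point.

So $\phi\ge2M-3\theta n$ on $\mathcal W$, outside a set of length $O(\theta n)$. Together with (6) and the bound on $Q$, this yields
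$$\langle|\phi-2M1_{\mathcal W}|\rangle=O(\theta n),\qquad Q-\langle\phi\rangle=O(\theta n). \tag{7}$$

Harnack's inequality also gives $h(\rho\omega^{-s})\ge\tau h(0)/3$ everywhere. Using (5) and (7) outside $\mathcal W$, we obtain $h(0)=O(\theta n)$. The Taylor coefficients of $\log\Theta$ are at most $2h(0)$ in modulus because $h>0$. Therefore
$$\sum_{t\in T\cup\mathcal G}\omega^{jt}=\sum_i\bar z_i^{\,j}+O(j\theta n).$$

We may assume $j\le1/\theta$, since the lemma is otherwise trivial. Expanding the logarithms, the contribution of $z_i$ to $\langle\phi\,\omega^{js}\rangle$ is
$$\Big(\frac{\bar z_i}{|z_i|}\Big)^j\,\frac{e^{-j|\tau_i-\tau|}-e^{-j(\tau_i+\tau)}}{2j\tau}=\bar z_i^{\,j}\min(1,\tau_i/\tau)+O(j\tau).$$
By (6) and (7), $\sum_i\bar z_i^{\,j}=(2M/n)\int_{\mathcal W}\omega^{js}ds+O(j\theta n)$. Subtract $\sum_{\mathcal G}\omega^{jt}=(2/P)\int_{\mathcal W}\omega^{js}ds+O(j)$ to finish. ∎

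Complete $T$ to a set $S$ by adding those points $\lfloor i/\kappa\rfloor+\frac12$, $0\le i<\kappa n$, that lie outside $\mathcal W$. Put
$$p(z)=\prod_{s\in S}(1-\omega^sz),\qquad\deg p\le2\ell N+2E.$$
Lemma 9 gives $\sum_{s\in S}\omega^{js}=O(j\theta n)$. Summing the series for $\log p$, and then using (4), we get
$$\big|\log|p(z)|\big|=O(\sqrt\theta\,n)\quad(|z|\le1-\sqrt\theta),\qquad\max_{|z|=1}|p(z)|\le e^{O(\sqrt\theta\,n)}. \tag{8}$$

We next test the second fit of Lemma 8 against $p$. Let $H=P^{24}$, $d=1_T-g$, and $\mathcal C=\{s:w(s)\ge w_0^{0.99}\}$.

**Lemma 10.** *For all but $O(\sqrt\delta\,n\log n)$ integers $t_0\in\mathcal C$, there is $\chi:\mathbb Z_n\to[0,1]$ with*
$$\chi_t\ge1-2^{-H}\quad(|t-t_0|\le H),\qquad|\widehat{\chi d}(j)|\le2^{-H}\quad\left(\tfrac1H\le\tfrac jn\le\tfrac{1.1}P\right). \tag{9}$$

*Proof.* In this proof $\lesssim$ hides factors $e^{o(\delta n)}$. Set $\Lambda=w_0^{\delta n}$ and $D=2\delta n$, and use the variable $z=\omega^{-s}$. Then
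$$w^{\delta n}\eta'=z^{-N/2}W(z),\qquad b^*=\tfrac{\mathrm i}P\left[z^{\ell N}(1+\gamma z^N)-z^{-\ell N}(1+\gamma z^{-N})\right],$$
where $W$ is a Laurent polynomial of degree at most $\delta n+J$. Put $U=Wp\,(1+\gamma z^N)$.

For $D<a\le1.4N$, the function $z^{-(\ell-1/2)N-a}p(z)$ has frequencies in $[-M,M]$ and vanishes on $T$. Its product with $w^{\delta n}\eta'b^*$ is
$$\tfrac{\mathrm i}Pz^{-a}\left[U-Wp\,z^{-2\ell N}(1+\gamma z^{-N})\right].$$
All exponents lie in $(-n,n)$, and the second term in the bracket has exponents at most $D$. Summation over the grid therefore extracts the coefficient of $z^a$ in $U$. By Lemma 8 and (8), this coefficient is $\lesssim1$.

Let $u$ be the part of $U$ with exponents at most $D$, and choose $r$ with $r^N=\Lambda^{-1/2}$. Then $1-r$ has order $\delta P$, so $r^{-D}\lesssim1$ and the first bound in (8) applies at radius $r$. All coefficients of $W$ and $U$ are $\lesssim\Lambda$. With $\partial=z\,d/dz$, it follows that on $|z|=r$
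$$|U-u|+|\partial U-\partial u|\lesssim1+\Lambda r^{1.4N}\lesssim\Lambda^{0.3}. \tag{10}$$

Let $\Sigma(z)=\sum_{j\ge1}\widehat{(1_S-g)}(j)z^j$. The transform $\hat g$ is supported on multiples of $N$, and $\hat g(N)=N\gamma$. On $|z|=r$, therefore, $\partial\log(p\,(1+\gamma z^N))$ differs from $-\Sigma$ by $\lesssim\Lambda^{-1}$. Multiplying by $WU$ and using (10) gives
$$|Wu\Sigma+W\partial u-u\partial W|\lesssim\Lambda^{1.3}.$$
The last two terms have degree at most $2D$. By Cauchy's estimate, the coefficients of $Wu\Sigma$ with indices in $(2D,1.2N]$ are $\lesssim\Lambda^{1.9}$.

Define the polynomial $\psi=z^{2D}Wu/\Lambda^2$, of degree at most $4D$. Outside $\mathcal W$ we have $|\psi|\lesssim\Lambda^{-1}$, so the points of $S\setminus T$ can be dropped. The coefficient bound then reads
$$|\widehat{\psi d}(j)|\lesssim\Lambda^{-0.1}\qquad(4D<j\le1.2N). \tag{11}$$

It remains to flatten $\psi$ near $t_0$. Write $z_0=\omega^{-t_0}$. By Lemma 1, $|W(rz_0)|\gtrsim\Lambda^{0.99}$ for all but $J$ integers $t_0\in\mathcal C$. For these, (8) and (10) give $|\psi(rz_0)|\gtrsim\Lambda^{-0.02}$.

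Discard also the grid point nearest each zero $z_i$ of $\psi$. Summed over the remaining $t_0$, the quantity $\sum_i|z_0-z_i|^{-1}$ totals $O(Dn\log n)$. It is thus at most $\sqrt\delta\,n/(2\pi)$, with $O(\sqrt\delta\,n\log n)$ exceptions. For every other $t_0$, factoring $\psi$ gives
$$|\psi(z)|\le|\psi(z_0)|\exp\left(\sqrt\delta\,n|z-z_0|/(2\pi)\right)\qquad(z\in\mathbb C).$$
In particular $|\psi(z_0)|\gtrsim\Lambda^{-0.02}$.

Now take
$$\Phi(s)=\prod_{1\le i\le\sqrt\delta\,n}\Big(\frac1{n_i}\sum_{0\le a<n_i}\omega^{as}\Big),\qquad n_i=\lceil2\sqrt\delta\,n/i\rceil.$$
Its degree is $O(\sqrt\delta\,n\log n)$, and $\Phi(0)=1$. For $|s|\le n/2$ the $i$-th factor has modulus at most $\min\{1,\,i/(4\sqrt\delta|s|)\}$, so $|\Phi(s)|\le4e^{-\sqrt\delta|s|}$. Hence
$$\psi_0(s)=\frac{\Phi(s-t_0)\,\psi(\omega^{-s})}{4\psi(z_0)}$$
is bounded by 1 and equals $1/4$ at $t_0$. Bernstein's inequality gives $|\psi_0|\ge1/5$ within distance $H$ of $t_0$.

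Set $\chi=1-(1-|\psi_0|^2)^{25H}$. The first part of (9) follows. Moreover, $\chi$ is $\psi$ times a trigonometric polynomial of supremum $\lesssim\Lambda^{0.02}$ and degree $O(H\sqrt\delta\,n\log n)=o(n/H)$. The second part follows from (11). ∎

Because $d$ is integer-valued, this approximate spectral gap has an exact consequence.

**Lemma 11.** *If (9) holds, then some admissible sequence agrees with $1_T$ at $t_0$.*

*Proof.* Put $L=P^3$, so that $H=L^8$. Let polynomials act by $(fd)_t=\sum_if_id_{t+i}$. Let $\mathcal A$ be the unit circle with the arc $\{e^{2\pi\mathrm is}:1/H\le s\le1.1/P\}$ removed. For $\deg f\le H/2$ and $|t-t_0|\le H/2$, Fourier inversion and (9) give
$$|(fd)_t|=O\Big(\sqrt n\max_{\mathcal A}|f|+2^{-H}\|f\|_1\Big). \tag{12}$$

Let $\varrho=\cos(\pi/(10P))$, and let $\mathsf T_i$ be the Chebyshev polynomial. For $i\ge1$,
$$2\varrho^iX^{i/2}\,\mathsf T_i\big((X^{1/2}+X^{-1/2})/(2\varrho)\big)$$
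is a monic polynomial of degree $i$ with all zeros on the circle. Rotating it by $\zeta$ gives a monic polynomial bounded by $2\varrho^i$ on $\mathcal A$, with $\ell_1$ norm at most $2^i$.

Use these polynomials as column operations on the integer matrix $(d_{t+i})$, where $|t-t_0|\le H/2$ and $0\le i<L$. By (12) and Hadamard's inequality, its Gram determinant is at most $O(Hn)^L\varrho^{L(L-1)}<1$. The determinant is an integer, so it vanishes.

Take a linear relation between the columns, remove any power of $X$, and multiply by $X^P-1$. We obtain a recurrence of order below $2L$, with nonzero extreme coefficients. It holds for $g$ everywhere and for $1_T$ on $|t-t_0|\le H/3$. Let $z$ be its two-sided solution that agrees with $1_T$ there.

The translates of $z^2-z$ span a space of dimension at most $4L^2$, on which the shift is invertible. This sequence has $4L^2$ consecutive zeros, so it vanishes identically. Thus $z$ is binary. It satisfies a reversible recurrence, so it is periodic, and
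$$z_t-g_t=\sum_{\mu\in\mathcal R}c_\mu\mu^t,\qquad c_\mu\ne0,$$
for a Galois-invariant set $\mathcal R$ of fewer than $2L$ roots of unity.

Suppose that one of them has order $q\ge P$. Then $\mu=e^{2\pi\mathrm i/q}$ lies in $\mathcal R$, and $q\le2\varphi(q)^2\le8L^2$, where $\varphi$ is Euler's function. Put $f_0=\prod_{\mu'\in\mathcal R\setminus\{\mu\}}(X-\mu')$. The number $\beta=(f_0d)_{t_0}$ is a nonzero element of $\mathbb Z[\mu]$, and its conjugates are $O(4^L)$. Taking its norm gives $|\beta|\ge2^{-5L^2}$.

The filter $f=f_0\cdot((1+\bar\mu X)/2)^{L^7}$ also satisfies $(fd)_{t_0}=\beta$. The angular distance from $\mu$ to $\mathcal A$ is at least $2\pi/(10L^2)$, so (12) gives
$$|\beta|=O\big(4^L(\sqrt n\,e^{-L^3/21}+2^{-H})\big).$$
This is a contradiction. All orders are below $P$, and $z$ is admissible. ∎

*Proof of Proposition 7.* By Lemmas 5(b), 10 and 11, the set $\mathcal M$ of points of $\mathcal C\cap(T_0+P\mathbb Z)$ missing from $T$ has size $O(\sqrt\delta\,n\log n)$.

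The vector $f=x-1_{\mathcal C}x_0$ is supported on $T\cup\mathcal M$. The entries of $x_0$ outside $\mathcal C$ are at most $e^{o(N)}w_0^{0.99N}$, so $\|f\|_M\le e^{o(N)}w_0^{0.99N}$.

For $t\in T\cup\mathcal M$, consider the polynomial $\prod_{s\in(S\cup\mathcal M)\setminus\{t\}}(1-\omega^sz)$. Its degree is at most $2M$. Its coefficient norm is $e^{o(N)}$ by (8), since deleting one linear factor costs at most a factor $n$. Its modulus at $\omega^{-t}$ is at least $e^{-o(N)}$, by (4), (8) and $|\mathcal M|\log n=o(N)$. Pairing $f$ with $z^{-M}$ times this polynomial gives $|f_t|\le e^{o(N)}\|f\|_M$.

Hence $\|x-x_0\|\le e^{o(N)}w_0^{0.99N}$, whereas $\|x_0\|\ge e^{-o(N)}w_0^N$ by Lemma 6. Since $E=o(N)$, the proposition follows. ∎

## VI. Conclusion

For $n=O(k)$ and $m>2k$, superset selection recovers every signal that is resolvable with a sufficiently large margin $e^{O(k)}$. Unless NP = RP, no polynomial-time replacement for selection or pruning reduces that margin to $\exp(k^{1-\varepsilon})$.

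The proof uses the grid, an exponential dynamic range, and very large instances. It makes no claim about typical signals or about the sizes tested in [1]. Whether a margin $e^{o(k)}$ is attainable in polynomial time remains open.
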